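# Bias and Variance at the Noise-Sensitivity Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse vector is observed through an underdetermined Gaussian system with white noise, and is estimated by the LASSO. Donoho, Maleki and Montanari computed the minimax ratio $M^*$ of mean squared error to noise variance, called it the noise sensitivity, and found that it diverges on a curve in the undersampling–sparsity plane. We fix the matrix and the signal, redraw the noise, and ask how much of the error changes.

Near the curve, almost none of it does. The minimax variance is asymptotic to an explicit constant times $(M^*)^{1/3}$, and the rest of the error is bias. A heavy penalty raises the worst-case variance, to order $(M^*)^{1/2}$. The bias can be cancelled: adding noise to the data, refitting and extrapolating gives worst-case error $O((M^*)^{1/3}\log^2M^*)$. For the group LASSO, and for every block norm with some curvature, the variance has no phase transition at all.

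These results follow from a formula for the whole Hermite spectrum of the error as a function of the noise, in terms of the leaves of a Galton–Watson tree.

## 1 Introduction

Suppose that a sparse vector $x^0\in\mathbb R^N$ is observed through $n<N$ noisy measurements,
$$y=Ax^0+z,\qquad z\sim\mathsf N(0,\sigma^2I_n),$$
and is estimated by the LASSO,
$$\hat x\in\arg\min_x\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1 .$$
By $\lambda=0$ we mean minimization of $\|x\|_1$ subject to $Ax=y$.

Let $A$ have iid $\mathsf N(0,1/n)$ entries, let $n/N\to\delta$, and let at most a fraction $\varepsilon=\delta\rho$ of the entries of $x^0$ be nonzero. Donoho, Maleki and Montanari [1] found that, for the least favorable signal and the best $\lambda$, the mean squared error per coordinate is $M^*\sigma^2$, where
$$M^*(\delta,\rho)=\frac{M^\pm(\delta\rho)}{1-M^\pm(\delta\rho)/\delta}.\tag{1.1}$$
Here $M^\pm$ is the minimax risk of scalar soft thresholding. The denominator vanishes on the curve $\rho=\rho_{\rm MSE}(\delta)$, and above that curve $M^*=\infty$. The risk formula behind (1.1) was proved in [2].

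Expression (1.1) is also the risk of ordinary least squares with $NM^\pm$ unknowns, an analogy developed in [3]. Least squares is unbiased, and its risk diverges because the design amplifies the noise. The name *noise sensitivity* suggests the same picture here. But the LASSO is biased, and its bias also scales with $\sigma$. This leaves a basic question open: **if the same object is measured again with the same matrix, how much of the error changes?**

### 1.1 Results

Take $\sigma=1$. Let $V(\lambda)$ be the limiting variance of $\hat x$ per coordinate, given $(A,x^0)$, maximized over sparse signal distributions. We show that $V(\lambda)$ is finite exactly when $\rho<\rho_{\rm MSE}(\delta)$. As $\rho\uparrow\rho_{\rm MSE}(\delta)$,
$$\inf_{\lambda\ge0}V(\lambda)\sim\Big(\frac{9\pi\delta^2}{4\tau_c^2}\,M^*\Big)^{1/3},\qquad \sup_{\lambda\ge0}V(\lambda)\sim\frac{(\delta M^*)^{1/2}}{\tau_c},\tag{1.2}$$
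where $\tau_c$ is the minimax threshold on the boundary. The penalty recommended in [1] attains the infimum asymptotically. So the divergence of (1.1) is, to leading order, a divergence of bias.

The cube root holds throughout the phase plane as an inequality:
$$\mathrm{VAR}\le C(\delta)\,\sigma^{4/3}(\sigma^2+\mathrm{MSE})^{1/3}.$$
It comes from the corners of the $\ell_1$ ball. It persists for all polyhedral block norms, whereas for curved block norms $\mathrm{VAR}\le C\sigma^2$.

### 1.2 Structure of the Argument

We run approximate message passing (AMP) twice, with one matrix and two correlated noise vectors. The overlap of the two errors solves a scalar equation. This is the generating-function equation of a branching process, which becomes critical at the phase boundary. The exponent $1/3$ is then determined by the probability that a small perturbation carries a coordinate across the threshold.

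Overlap equations for two regularized estimators are known. Celentano and Montanari [4] treat two regressions on one design, and [5, 6, 7] treat resampling and bagging. We claim no novelty for equations of this type. We include a short proof of ours because we need $\lambda=0$ and general block norms. To our knowledge, the spectrum formula, the laws (1.2), the extrapolation bound and the contrast between polyhedral and curved norms are new.

In all statements $N\to\infty$ first. Limits in $\rho$, $\lambda$ or the signal amplitude are taken afterwards.

## 2 Soft Thresholding of Two Correlated Inputs

Let $\eta(y;\tau)=\operatorname{sign}(y)(|y|-\tau)_+$. Given a random variable $U$ and an independent $Z\sim\mathsf N(0,1)$, put
$$e(Z)=\eta(U+Z;\tau)-U,\qquad m=\mathbb E\,e(Z)^2,\qquad d=\mathbb P\{|U+Z|>\tau\}=\mathbb E\,Ze(Z).$$
Thus $m$ is the risk and $d$ is the detection rate. Since $Z-e(Z)$ equals $U+Z$ clipped at $\pm\tau$,
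$$m=\mathbb E\min\{(U+Z)^2,\tau^2\}+2d-1,\qquad 1-d\le\tau.\tag{2.1}$$

Let $\mathcal F_\varepsilon$ be the set of laws with finite second moment and mass at least $1-\varepsilon$ at zero. When the remaining mass $\varepsilon$ moves to infinity, $m$ and $d$ tend to
$$\bar m(\tau)=\varepsilon(1+\tau^2)+(1-\varepsilon)\mathbb E(|Z|-\tau)_+^2,\qquad \bar d(\tau)=\varepsilon+(1-\varepsilon)\mathbb P\{|Z|>\tau\}.$$
The minimum of $\bar m$ is $M^\pm(\varepsilon)$, attained at $\tau^\pm(\varepsilon)$. Write $\phi$ for the normal density. Differentiation gives
$$\bar m-\bar d=\tfrac\tau2\bar m',\qquad \bar m''=2\bar d,\qquad \bar d(\tau^\pm)=M^\pm,\qquad -\bar d'(\tau^\pm)=2(1-\varepsilon)\phi(\tau^\pm)=\tau^\pm M^\pm.\tag{2.2}$$
If $U$ equals $0$ with probability $1-\varepsilon$ and equals $U'$ otherwise, then (2.1) gives
$$\bar d-d=\varepsilon\,\mathbb P\{|U'+Z|\le\tau\},\qquad 2(\bar d-d)\le\bar m-m\le(2+\tau^2)(\bar d-d).\tag{2.3}$$

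Now let $Z,Z'$ be standard normals with correlation $\zeta$, and use the same $U$ with both. Expanding $e$ in Hermite polynomials for each $U$ gives
$$\psi(\zeta):=\mathbb E\,e(Z)e(Z')=\sum_{k\ge0}b_k\zeta^k,\qquad b_k\ge0.$$
We have $\psi(1)=m$ and $\psi'(\zeta)=\mathbb E\,e'(Z)e'(Z')$, so $\psi'(1)=d$. The gap between this slope and the slope of a chord is
$$\Lambda(q):=d-\frac{\psi(1)-\psi(1-q)}q,\qquad 0<q\le1.$$
By convexity, $\Lambda$ is nonnegative and nondecreasing.

**Lemma 2.1.** *Let $\tau\ge\tau_0>0$, and let $f$ be the density of $|U+Z|$ at $\tau$. Uniformly in the law of $U$,*
$$\Big|\Lambda(q)-\frac{2f}{3\sqrt\pi}\sqrt q\Big|\le C(\tau_0)\,q.$$
*In particular $\Lambda(q)\le C\sqrt q$. If $f\ge f_0>0$, then $\Lambda(q)\ge c(\tau_0,f_0)\sqrt q$ on $(0,1]$.*

*Proof.* Let $P(t)$ be the probability that exactly one of $|U+Z|$ and $|U+Z'|$ exceeds $\tau$ when $\zeta=1-t$. Then $\psi'(1-t)=d-P(t)/2$, so
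$$\Lambda(q)=\frac1{2q}\int_0^qP(t)\,dt.$$
The variables $S=U+(Z+Z')/2$ and $T=|Z-Z'|/2$ are independent, with $\mathbb ET=\sqrt{t/\pi}$ and $\mathbb ET^2=t/2$. When $T<\tau$, the event defining $P(t)$ is $\big||S|-\tau\big|<T$.

The law of $S$ is a mixture of normals of variance $1-t/2$. Its density is therefore bounded, and Lipschitz in both its argument and $t$, with absolute constants. The event $T\ge\tau$ contributes $O(t)$ by Markov's inequality. Hence $P(t)=2f\sqrt{t/\pi}+O(t)$, and integration gives the expansion.

The lower bound follows from the expansion for small $q$, and from monotonicity for the remaining $q$. ∎

## 3 Main Results

### 3.1 Terminology

Throughout, $n/N\to\delta\in(0,1)$, $\sigma>0$ and $\lambda\ge0$. The entries of $x^0$ are iid copies of $X\sim\nu$, with $\mathbb EX^2<\infty$, and $A,x^0,z$ are independent. If the minimizer $\hat x$ is not unique, any measurable choice may be used.

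**Definition 3.1 (Noise Spectrum).** Fix $(A,x^0)$ and expand $\hat x-x^0$ in Hermite polynomials of $z/\sigma$. Let $W_{k,N}$ be $N^{-1}$ times the expected squared norm of the part of degree $k$. Then $W_{0,N}$ is the squared bias per coordinate, and $\sum_{k\ge1}W_{k,N}$ is the variance.

**Definition 3.2 (Equilibrium).** For $s,\tau>0$, compute $m,d,\psi$ with $U=X/s$, and set $\alpha=\sigma^2/s^2$ and $\beta=\lambda/(\tau s)$. The pair $(s,\tau)$ is an *equilibrium* if
$$\alpha=1-m/\delta,\qquad\beta=1-d/\delta.\tag{3.1}$$
These are the fixed-point and calibration equations of [1], where $s^2$ is called the noise plus interference.

**Definition 3.3 (Error Tree).** At an equilibrium, form a Galton–Watson tree as follows. With probability $\alpha$, a vertex is a *marked leaf*. With probability $b_k/\delta$, it is unmarked and has $k$ children, for $k\ge0$. Let $L$ be the number of marked leaves.

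By (3.1), these probabilities sum to one, and the mean number of children is $d/\delta=1-\beta\le1$. Since $\alpha>0$, the tree is almost surely finite.

### 3.2 Statement of the Results

**Theorem 3.1 (Spectrum).** *An equilibrium exists. For any equilibrium, in probability,*
$$W_{k,N}\to W_k:=\delta s^2\,\mathbb P\{L=k\}-\delta\sigma^2\mathbf 1_{\{k=1\}},\qquad \sum_kW_{k,N}\to\sum_kW_k.$$

We write $\mathrm{MSE}=\sum_kW_k=\delta(s^2-\sigma^2)$ and $\mathrm{VAR}=\mathrm{MSE}-W_0$.

**Theorem 3.2 (Cube-Root Law).** *There are $c,C>0$, depending only on $\delta$, such that for all $\nu\in\mathcal F_\delta$, $\sigma>0$ and $\lambda\ge0$,*
$$\frac{c}{(1+\lambda/\sigma)^{2/3}}\le\frac{\sigma^2+\mathrm{VAR}}{\sigma^{4/3}(\sigma^2+\mathrm{MSE})^{1/3}}\le C.\tag{3.2}$$
*Along any sequence of such problems with $\lambda/\sigma$ bounded and $\mathrm{MSE}/\sigma^2\to\infty$,*
$$\sum_{k\ge1}\frac{W_k}{\mathrm{VAR}}\,r^k\to1-(1-r)^{2/3},\qquad0\le r\le1.\tag{3.3}$$

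In the next two theorems we scale to $\sigma=1$. For $0<\rho\le1$, define
$$V(\lambda)=\sup_{\nu\in\mathcal F_{\delta\rho}}\mathrm{VAR},\qquad \gamma=1-\frac{M^\pm(\delta\rho)}\delta,\qquad \tau_c=\tau^\pm(\delta\rho_{\rm MSE}(\delta)),\qquad\kappa=\frac{2\tau_c}{3\sqrt\pi}.$$
As $\rho\uparrow\rho_{\rm MSE}(\delta)$, we have $\gamma\downarrow0$ and $M^*\sim\delta/\gamma$.

**Theorem 3.3 (Variance Phase Transition).**

*1.a. If $\rho<\rho_{\rm MSE}(\delta)$, then $\sup_{\lambda\ge0}V(\lambda)<\infty$.*

*1.b. As $\rho\uparrow\rho_{\rm MSE}(\delta)$, we have $V(\lambda)\sim\delta Y_\lambda$ uniformly in $\lambda\ge0$, where $Y_\lambda>0$ solves*
$$\frac\lambda{\tau_c}Y_\lambda+\kappa Y_\lambda^{3/2}=\sqrt{\frac{1+\lambda^2/\tau_c^4}\gamma}.\tag{3.4}$$
*In particular, the first formula of (1.2) holds.*

*1.c. Let $\tau_+$ be the larger root of $\bar m(\tau)=\delta$. For all $\rho<\rho_{\rm MSE}(\delta)$ sufficiently close to the boundary,*
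$$\sup_{\lambda\ge0}V(\lambda)=\lim_{\lambda\to\infty}V(\lambda)=\frac{\bar d(\tau_+)}{1-\bar d(\tau_+)/\delta}.$$
*In particular, the second formula of (1.2) holds.*

*2. If $\rho\ge\rho_{\rm MSE}(\delta)$, then $V(\lambda)=\infty$ for every $\lambda\ge0$.*

**Theorem 3.4 (Removing the Bias).** *Let $\rho<\rho_{\rm MSE}(\delta)$ be sufficiently close to the boundary, and put $\theta=1/\log(1/\gamma)$. For every $\nu\in\mathcal F_{\delta\rho}$ there are $\lambda_1,\lambda_2,\sigma'$ with the following property. Let $\hat x_1$ be the LASSO fit to $y$ with penalty $\lambda_1$. Let $\hat x_2$ be the fit to $y+z'$ with penalty $\lambda_2$, where $z'\sim\mathsf N(0,\sigma'^2I_n)$ is drawn independently. Then $\tilde x=\hat x_1-(\hat x_2-\hat x_1)/\theta$ satisfies, with the limit taken in probability,*
$$\lim_{N\to\infty}N^{-1}\|\tilde x-x^0\|_2^2\le C(\delta)\,(M^*)^{1/3}\log^2M^*.$$

As in the definition of $M^*$, the tuning in Theorem 3.4 may depend on $\nu$.

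### 3.3 Interpretation of the Results

At the saddlepoint of [1], the nonzero entries are infinitely large and $\tau=\tau^\pm$. There $\alpha=\beta=\gamma$, and the penalty is $\lambda^*=\tau^\pm\sqrt\gamma$. The tree has mean offspring $1-\gamma$, so it becomes critical exactly at the phase boundary.

The variance at this point is a fraction of order $\gamma^{2/3}$ of the MSE. Two independent repetitions of the experiment therefore produce nearly the same large error. Agreement between them says little about accuracy, and averaging the reconstructions gains almost nothing.

The usual trade of bias against variance also fails near the boundary. For fixed $\lambda$, equation (3.4) gives
$$V(\lambda)/V(0)\to(1+\lambda^2/\tau_c^4)^{1/3}.$$
A larger penalty creates more interference. The noise then moves fewer coordinates across the threshold, and it is these crossings that limit the variance.

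By (3.3), the shares of the variance in degrees $1,2,3,\dots$ tend to $\frac23,\frac19,\frac4{81},\dots$, whatever the undersampling ratio or the signal.

### 3.4 Comparison to Other Phase Transitions

At the interpolation threshold of minimum-norm least squares, the variance diverges and the bias stays bounded [8]. The transition of [1] is nearly the reverse. Critical exponents for the total MSE of basis pursuit were derived by the cavity method in [9].

Nonconvex shrinkage can move the phase boundary itself [10], so Theorem 3.4 is not a claim of optimality among all estimators. It shows how much of $M^*$ two ordinary LASSO fits can remove. The device of adding noise and extrapolating backwards is due to Cook and Stefanski [11], in a different problem.

## 4 State Evolution for Two Noise Vectors

In this section $\langle a,b\rangle=N^{-1}\sum_ja_jb_j$ and $\|a\|^2=\langle a,a\rangle$, for vectors of either length. We write $h(x)=\|x\|_1/N$.

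### 4.1 Existence of an Equilibrium

Equations (3.1) say that
$$F_1=m-d+\delta(\alpha-\beta)\qquad\text{and}\qquad F_2=1-d/\delta-\beta$$
both vanish. Choose the sides of a rectangle in the following order.

1. By (2.1), take $\tau_1$ so small that $d>\delta$ for every $s$. Then $F_2<0$ at $\tau=\tau_1$.
2. Take $s_1$ so small that $\delta(\alpha-\beta)>1$ for every $\tau\ge\tau_1$. Then $F_1>0$ at $s=s_1$.
3. Take $\tau_2$ so large that $d<\delta/2$ and $\beta<1/2$ for every $s\ge s_1$. Then $F_2>0$ at $\tau=\tau_2$.
4. As $s\to\infty$, $F_1\to-\tau\,\mathbb E|\eta(Z;\tau)|<0$ uniformly on $[\tau_1,\tau_2]$. So $F_1<0$ at some $s=s_2>s_1$.

The Poincaré–Miranda theorem gives a common zero.

### 4.2 The AMP Algorithm and Two Known Results

Fix an equilibrium. Let $g$ be an independent standard normal vector, set $\xi^0=sg$ and $v^{-1}=0$, and iterate
$$w^t=\eta(x^0+\xi^t;\tau s)-x^0,\qquad v^t=z-Aw^t+\frac d\delta v^{t-1},\qquad \xi^{t+1}=w^t+A^{\mathsf T}v^t.\tag{4.1}$$
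This is AMP written in terms of the error. It is started at equilibrium, a proof device used in [12].

**State evolution** ([13]; [14] for several runs; [15] for blocks). Take two runs of (4.1) with the same $A$ and $x^0$. Each has its own equilibrium and its own independent $g$, and the pairs $(z_j,z'_j)$ are iid centered Gaussian. Fix the number of steps.

Coordinate averages of pseudo-Lipschitz functions of order two of $x^0$ and the vectors $\xi^t,\xi'^t$ then converge in probability. In the limiting law, the $\xi$ variables are jointly centered Gaussian and independent of $X$. Each time-zero variable is independent of the others. Within a run, and between runs,
$$\mathbb E\,\xi^{t+1}\xi'^{\,t'+1}=\delta^{-1}\lim\langle v^t,v'^{\,t'}\rangle=\mathbb E\,z_1z_1'+\delta^{-1}\lim\langle w^t,w'^{\,t'}\rangle.\tag{4.2}$$

**Gordon's inequality** ([16], in the form given in [17]). Let $G$ be an $n\times p$ standard Gaussian matrix, and let $g\in\mathbb R^p$ and $g'\in\mathbb R^n$ be independent standard normal vectors. For compact $S\subset\mathbb R^p$, continuous $F$ and real $a$,
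$$\mathbb P\Big\{\min_{v\in S}\big[\|Gv\|_2+F(v)\big]<a\Big\}\le2\,\mathbb P\Big\{\min_{v\in S}\big[\|v\|_2\|g'\|_2+g^{\mathsf T}v+F(v)\big]\le a\Big\}.$$

We also use an elementary property of the tree. Put $\zeta(r)=\mathbb E\,r^L$, and consider the map
$$\zeta\mapsto\alpha r+\psi(\zeta)/\delta.\tag{4.3}$$
Its $t$-th iterate from $0$ is $\mathbb E[r^L;\ \text{height}<t]$. The iterates therefore increase to the fixed point $\zeta(r)$, and $\zeta(1)=1$.

### 4.3 AMP Approximates the LASSO

The next lemma extends the approximation theorem of [2], which covers $\lambda>0$. For $\lambda=0$, see also [18].

**Lemma 4.1.** *Let $\hat w=\hat x-x^0$. For every $a>0$ and every sufficiently large $t$, we have $\mathbb P\{\|\hat w-w^t\|>a\}\to0$ as $N\to\infty$.*

*Proof. Step 1: bounds.* With probability tending to one, the singular values of $A$ lie in a fixed interval $[c,C]\subset(0,\infty)$. With probability tending to one we also have $\|w\|\le Ch(w)$ on $\ker A$, by Kashin's theorem [19]. Work on these events.

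Let $x'$ be the projection of $\hat x$ on the row space of $A$. Since $\|A\hat x\|\le2\|y\|$, we have $\|x'\|\le C\|y\|$. Optimality gives $h(\hat x)\le h(x')$, so $\|\hat x-x'\|\le2Ch(x')$. Hence
$$\|\hat x\|\le C\|y\|\qquad\text{for every }y.\tag{4.4}$$

There is a dual vector $\hat u$ with $y-A\hat x=\lambda\hat u$ and $A^{\mathsf T}\hat u\in\partial\|\hat x\|_1$, so $\|\hat u\|\le C$. For a large constant $K>\sqrt\delta/\tau$, it follows that $\hat w$ minimizes the convex function
$$\mathcal C(w)=h(x^0+w)+\max_{\|u\|\le K}\Big\{\langle u,z-Aw\rangle-\frac\lambda2\|u\|^2\Big\}.$$

*Step 2: the cost of the AMP iterate.* By (3.1) and (4.2), every $\xi^t$ has limiting variance $s^2$. Thus $\|w^t\|\to R:=s\sqrt m$. The correlation of $\xi^t$ and $\xi^{t+1}$ follows (4.3) with $r=1$, so it tends to one.

Let $N\to\infty$ and then $t\to\infty$. By (4.2), $\|v^t-v^{t-1}\|\to0$, and so $\|z-Aw^t\|\to\beta s\sqrt\delta=\lambda\sqrt\delta/\tau$. Consequently
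$$\mathcal C(w^t)\to\mathcal C_*:=\mathbb E|\eta(X+sZ;\tau s)|+\frac{\lambda\delta}{2\tau^2}.$$

*Step 3: near-minimizers have norm near $R$.* Restricting $u$ to the sphere of radius $\sqrt\delta/\tau$ gives
$$\mathcal C(w)\ge h(x^0+w)+\frac{\sqrt\delta}\tau\|z-Aw\|-\frac{\lambda\delta}{2\tau^2}.$$
Write $z-Aw=G(\sigma,-w/\sqrt n)$ and apply Gordon's inequality given $x^0$. On a fixed ball $\|w\|\le R_1$, the comparison function is uniformly within $o_P(1)$ of
$$\ell(w)=h(x^0+w)+\frac1\tau\Big(\delta\sqrt{\sigma^2+\|w\|^2/\delta}-\langle g,w\rangle\Big)-\frac{\lambda\delta}{2\tau^2}.$$
Since $\sigma>0$, $\ell$ is strongly convex on this ball, with a modulus independent of $N$.

Put $w_g=\eta(x^0+sg;\tau s)-x^0$. Then
$$\frac{sg-w_g}{\tau s}\in\partial\|x^0+w_g\|_1,\qquad \sigma^2+\frac{\|w_g\|^2}\delta\to s^2,\qquad \langle g,w_g\rangle\to sd.$$
So $\ell$ has a subgradient of norm $o_P(1)$ at $w_g$, and $\ell(w_g)\to\mathcal C_*$ by (3.1). For each $a\in(0,R)$, with probability tending to one, we conclude that
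$$\mathcal C(w)\ge\mathcal C_*+ca^2\qquad\text{whenever }\|w\|\le R_1\text{ and }\big|\|w\|-R\big|\ge a.$$

*Step 4.* Take $R_1$ large enough to contain $\hat w$ and $w^t$, using (4.4), and take $t$ large. By convexity, $\hat w$, $w^t$ and their midpoint all have cost at most $\mathcal C(w^t)<\mathcal C_*+ca^2$. All three therefore have norm within $a$ of $R$. The parallelogram identity gives
$$\|\hat w-w^t\|^2\le4(R+a)^2-4(R-a)^2=16Ra.$$
Since $a$ is arbitrary, the lemma follows. ∎

### 4.4 Derivation of Theorem 3.1

Let $z,z'$ have variance $\sigma^2$ and correlation $r\in[0,1]$. By (4.2), the correlation of $\xi^t$ and $\xi'^t$ follows (4.3) from $0$. Lemma 4.1 then gives
$$\langle\hat w(z),\hat w(z')\rangle\to s^2\psi(\zeta(r))=\delta s^2\zeta(r)-\delta\sigma^2r$$
in probability.

On the event where (4.4) holds and $\|x^0\|\le C$, the left side has bounded second moment given $(A,x^0)$. Its conditional expectation therefore has the same limit. By Mehler's formula, this conditional expectation is $\sum_kW_{k,N}r^k$.

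Every subsequence has a further subsequence along which the convergence is almost sure for all rational $r\in[0,1]$. The continuity theorem for generating functions gives convergence of the coefficients. The case $r=1$ gives convergence of their sum. ∎

## 5 The Variance Below and Above Phase Transition

Take $\sigma=1$, so that $s\ge1$. For $r<1$, put $q_r=1-\zeta(r)$. Subtracting the fixed-point equation of (4.3) from $1=\alpha+\psi(1)/\delta$ gives
$$\alpha(1-r)=q_r\big(\beta+\Lambda(q_r)/\delta\big).\tag{5.1}$$
Define $Y=1+\mathrm{VAR}/\delta$. Theorem 3.1 says that $Y=s^2q_0$. Hence
$$\frac1Y=\beta+\frac1\delta\Lambda\Big(\frac Y{s^2}\Big),\qquad 1\le Y\le\min\{1/\alpha,\,1/\beta\}.\tag{5.2}$$

### 5.1 Derivation of Theorem 3.2

Since $d\le\delta$, (2.1) gives $\tau\ge\tau_0:=1-\delta$.

Suppose that $\beta\le1/2$, so that $d\ge\delta/2$. Then (2.1) gives $\tau^2d\le m+1\le2$, and $\tau$ is bounded. The zero entries alone give $f\ge2(1-\delta)\phi(\tau)\ge c$. By Lemma 2.1,
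$$\Lambda(q)\le C\sqrt q\ \text{ always},\qquad\Lambda(q)\ge c\sqrt q\ \text{ if }\beta\le\tfrac12.\tag{5.3}$$

Insert these bounds in (5.2). The first gives $s\le C(1+\lambda)Y^{3/2}$. The second gives $Y^{3/2}\le Cs$ when $\beta\le1/2$, and otherwise $Y\le2$. This proves (3.2).

Now let $s\to\infty$ with $\lambda$ bounded, and fix $r<1$. Then $\beta=O(1/s)$, and $q_0$ is of exact order $s^{-4/3}$. By (5.1) and the monotonicity of $\Lambda$, we have $(1-r)q_0\le q_r\le q_0$. Thus $\beta=o(\sqrt{q_r})$, and Lemma 2.1 turns (5.1) into
$$\alpha(1-r)\sim\frac{2f}{3\sqrt\pi\,\delta}\,q_r^{3/2}.$$
So $q_r/q_0\to(1-r)^{2/3}$. Since $\sum_kW_k(1-r^k)=\delta s^2q_r-\delta(1-r)$, this proves (3.3). ∎

### 5.2 Below Phase Transition

Let $\nu\in\mathcal F_\varepsilon$ with $\varepsilon=\delta\rho$, and put $u=\tau-\tau^\pm$. If $u\ge0$, then (2.2) and (2.3) give
$$\beta\ge1-\bar d(\tau)/\delta\ge\gamma.\tag{5.4}$$
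If $u<0$, the same formulas and $d\le\delta$ give
$$\delta\alpha\ge d-m\ge\bar d-\bar m\ge\tau_0M^\pm|u|,\qquad \delta\alpha\ge\delta-\bar m\ge\delta\gamma-u^2.$$
In this case, with a constant $C$ that stays bounded near the boundary,
$$|u|\le C\alpha,\qquad\gamma\le\alpha+C\alpha^2.\tag{5.5}$$

**Part 1.a.** By (5.4) and (5.5), one of $\alpha,\beta$ is bounded below, uniformly in $\nu$ and $\lambda$. So $Y$ is bounded, by (5.2).

**Part 1.b: the scalar equation.** We have $Y_0=\kappa^{-2/3}\gamma^{-1/3}$. Fix $a\in(0,1)$. At the value $aY_0$, the left side of (3.4) equals
$$\gamma^{-1/2}\big(a^{3/2}+O(\gamma^{1/6})\lambda\big).$$
For small $\gamma$, this is below the right side for every $\lambda$. Thus $\inf_\lambda Y_\lambda\sim Y_0\to\infty$. The quantity $\delta Y_0$ is asymptotic to the first expression in (1.2).

**Part 1.b: upper bound.** Take any sequence of problems with $\gamma\to0$, with arbitrary $\nu$ and $\lambda$. We may assume that $Y\ge Y_\lambda$, so $Y\to\infty$. By (5.2) and (5.3), $\alpha$, $\beta$ and $q_0$ all tend to zero.

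If $u\ge0$, then (5.4) forces $u\to0$. Since $\bar d'(\tau^\pm)\to-\delta\tau_c$, it also gives $u\le(1+o(1))\beta/\tau_c$. If $u<0$, then (5.5) gives $u^2=o(\alpha)$. Recalling that $\beta=\lambda\sqrt\alpha/\tau$, in both cases
$$u^2\le(1+o(1))\,\alpha\lambda^2/\tau_c^4+o(\alpha).$$
Since $\bar m''=2\bar d\to2\delta$, we also have
$$\alpha\ge1-\bar m(\tau)/\delta=\gamma-(1+o(1))u^2.$$
Together these give
$$s^2\le(1+o(1))\,(1+\lambda^2/\tau_c^4)/\gamma.$$

Moreover, $f\ge2(1-\varepsilon)\phi(\tau)\to\delta\tau_c$. Lemma 2.1 and (5.2) therefore give
$$s\ge(1-o(1))\big(\lambda Y/\tau_c+\kappa Y^{3/2}\big).$$
Comparison with (3.4) shows that $Y\le(1+o(1))Y_\lambda$.

**Part 1.b: lower bound.** Fix $\rho$ and $\lambda$. Let $\nu$ put mass $1-\varepsilon$ at zero and mass $\varepsilon/2$ at each of $\pm\mu$, and let $\mu\to\infty$.

Both $s$ and $\tau$ stay bounded. Indeed, $\tau s\le\lambda/\gamma$ in case (5.4), and $\alpha$ is bounded below in case (5.5). Along a subsequence, $(s,\tau,Y)$ thus converges to a *limiting state* in which
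$$m=\bar m(\tau),\qquad d=\bar d(\tau),\qquad f=2(1-\varepsilon)\phi(\tau),\qquad V(\lambda)\ge\delta(Y-1).$$
The inequalities obtained from (5.2), (5.3) and Lemma 2.1 pass to this limit.

Now let $\gamma\to0$, with $\lambda$ arbitrary. Since $\bar m(\tau)<\delta$, we have $u=O(\sqrt\gamma)$. Taylor expansion of (3.1) gives
$$\alpha=\gamma-(1+o(1))u^2,\qquad\beta=\gamma+(1+o(1))\tau_cu.$$
Hence $\alpha+\beta^2/\tau_c^2\sim\gamma$, which says that $s^2\sim(1+\lambda^2/\tau_c^4)/\gamma$.

Also $f\to\delta\tau_c$, and $q_0\to0$ by (5.1) and (5.3). So (5.2) becomes $s\sim\lambda Y/\tau_c+\kappa Y^{3/2}$, and $Y\sim Y_\lambda$.

**Part 1.c.** Put $\beta_+=1-\bar d(\tau_+)/\delta$. By (2.2),
$$\tau_+-\tau^\pm\sim\sqrt\gamma,\qquad\beta_+\sim\tau_c\sqrt\gamma.$$
Suppose that $\gamma$ is small and some equilibrium has $Y>1/\beta_+$. Then $\beta<\beta_+$, so $\tau<\tau_+$. By (5.2) and (5.3),
$$\beta_+-\beta\ge c\sqrt{\alpha/\beta_+}.\tag{5.6}$$

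If $u<0$, then $\alpha\ge\gamma/2$ by (5.5). Now (5.6) gives $\beta_+\ge c\gamma^{1/4}$, which is false.

If $u\ge0$, convexity of $\bar m$ gives
$$\alpha\ge\gamma\,\frac{\tau_+-\tau}{\tau_+-\tau^\pm}\ge c\beta_+(\tau_+-\tau),$$
while (5.4) gives $\beta_+-\beta\le C(\tau_+-\tau)$. Then (5.6) forces $\tau_+-\tau\ge c$, which is also false. Thus $Y\le1/\beta_+$ at every equilibrium.

For the reverse inequality, fix $\gamma$ and take the limiting states above with $\lambda\to\infty$. Then $\sqrt\alpha=\beta\tau/\lambda\to0$, so $\bar m(\tau)\to\delta$. By (5.5), $u\ge0$ eventually. Hence $\tau\to\tau_+$ and $\beta\to\beta_+$. Since $q_0=\alpha Y\to0$, (5.2) gives $Y\to1/\beta_+$. Finally, $\delta(1/\beta_+-1)=\bar d(\tau_+)/\beta_+$. ∎

### 5.3 Above Phase Transition

For part 2, fix $\lambda$ and use the same three-point laws with $\varepsilon=\delta\rho_{\rm MSE}(\delta)<\delta$. They belong to $\mathcal F_{\delta\rho}$.

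The threshold stays bounded as $\mu\to\infty$. Otherwise $\beta=\lambda/(\tau s)$ would tend to zero along a subsequence, while $\beta\ge1-\bar d(\tau)/\delta\to1-\varepsilon/\delta>0$.

Suppose that $s$ stayed bounded along a subsequence. Then $m-\bar m(\tau)\to0$. Since $\bar m\ge\delta$, this contradicts $m=\delta(1-s^{-2})$. So $s\to\infty$, and $\mathrm{VAR}\to\infty$ by (3.2). ∎

### 5.4 Derivation of Theorem 3.4

Fix $\tau=\tau^\pm$, and regard $m,d$ as functions of $s$. Put
$$\alpha(s)=1-m(s)/\delta\ge\gamma,\qquad\beta(s)=1-d(s)/\delta\ge\gamma.$$
Then $(s,\tau)$ is an equilibrium for noise variance $s^2\alpha(s)$ and penalty $\tau s\beta(s)$. By (2.1), $\alpha(s)$ is nondecreasing.

Let $s_1$ solve $s_1^2\alpha(s_1)=1$, and set
$$s_2=(1+\theta)s_1,\qquad\lambda_j=\tau s_j\beta(s_j),\qquad\sigma'^2=s_2^2\alpha(s_2)-1.$$
Subscripts $1$ and $2$ below refer to these two equilibria.

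*The two scalar problems are close.* Let $p(\mu)=\mathbb P\{|\mu+Z|\le\tau\}$. Comparing normal densities on $[-\tau,\tau]$ gives
$$p\big(\mu/(1+\theta)\big)\le e^{\theta(\mu^2+\tau|\mu|)}p(\mu).$$
The exponential factor is bounded when $|\mu|\le4\sqrt{\log(1/\gamma)}$. For larger $|\mu|$, the left side is at most $\gamma$. By (2.3), $\alpha(s)$ is of the same order as $\gamma+\bar d-d(s)$. Therefore $\alpha_2\le C\alpha_1$.

The difference $e_1(Z)-e_2(Z)$ is bounded by $2\tau$. It vanishes unless $X\ne0$ and $\operatorname{sign}(X)(X/s_2+Z)<\tau$. Since $\mathbb P\{|\mu|+Z<\tau\}\le Cp(\mu)$,
$$\mathbb E\big(e_1(Z)-e_2(Z)\big)^2\le C\alpha_1.\tag{5.7}$$

*The two errors are nearly parallel.* Let $\psi_{12}(\zeta)=\mathbb E\,e_1(Z)e_2(Z')$. By (4.2), the correlation between the two AMP runs evolves from zero under
$$\zeta\mapsto(s_1s_2)^{-1}+\psi_{12}(\zeta)/\delta.$$
This map is nondecreasing. It is positive at zero, because $\mathbb E[e_1\mid X]$ and $\mathbb E[e_2\mid X]$ have the same sign. The correlations therefore increase to a fixed point $\zeta=1-q\in[0,1]$.

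Polarization and (5.7) give $\psi_{12}\ge(\psi_1+\psi_2)/2-C\alpha_1$. By Lemma 2.1,
$$\psi_j(1-q)/\delta\ge1-\alpha_j-q+cq^{3/2}.$$
Inserting both bounds in the fixed-point equation yields $q\le C\alpha_1^{2/3}$.

Finally, $\tilde x-x^0=(s_2/\theta)(\hat w_1/s_1-\hat w_2/s_2)$. By Lemma 4.1, its limiting mean square is
$$\frac{s_2^2}{\theta^2}\,\mathbb E\big(e_1(Z)-e_2(Z')\big)^2\le\frac{C(q+\alpha_1)}{\alpha_1\theta^2}\le C\gamma^{-1/3}\log^2(1/\gamma).\qquad∎$$

## 6 Extensions to Block Penalties

Split $x$ into blocks of a fixed size $B$, and replace $\|x\|_1$ by the sum of a fixed norm over the blocks. Let the blocks of $x^0$ be iid, with finite second moment, and zero with probability at least $1-\delta$. This covers the whole phase plane $\rho\le1$.

Let $\mathcal K$ be the unit ball of the dual norm. The denoiser is now $\eta(y;\tau)=y-\Pi_{\tau\mathcal K}(y)$, where $\Pi$ is Euclidean projection. Its Jacobian $J$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. With $Z$ standard normal in $\mathbb R^B$, define
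$$m=B^{-1}\mathbb E|e(Z)|^2,\qquad d=B^{-1}\mathbb E\operatorname{tr}J,\qquad\psi(\zeta)=B^{-1}\mathbb E\,e(Z)^{\mathsf T}e(Z').$$

Call the norm *curved* if $J$ has an eigenvalue in $(0,1)$ on a set of positive measure. The Euclidean norm with $B\ge2$, which gives the group LASSO, is curved: $1-\tau/|y|$ is an eigenvalue whenever $|y|>\tau$.

**Theorem 6.1.** *Theorem 3.1 holds for every block norm. With constants depending only on $\delta$ and the norm:*

*(a) if the norm is polyhedral, the cube-root law (3.2) holds;*

*(b) if the norm is curved, then $\mathrm{VAR}\le C\sigma^2$ for all $\nu$ as above, all $\sigma>0$ and all $\lambda\ge0$.*

*Proof.* Stein's identity gives $B(1-d)=\mathbb E\,Z^{\mathsf T}\Pi_{\tau\mathcal K}(U+Z)\le C\tau$, which replaces the inequality in (2.1). The tree has mean offspring $\mathbb E\operatorname{tr}J^2/(B\delta)\le d/\delta\le1$, so it is still finite. The penalty is equivalent to $\ell_1$, with constants independent of $N$. Section 4 now applies line by line, with the block norm in place of the absolute value. This gives Theorem 3.1 and (5.2).

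Since $d\le\delta$, we have $\tau\ge c$. Suppose that $\beta\le1/2$. Then $\mathbb P\{U+Z\notin\tau\mathcal K\}\ge d\ge\delta/2$. On that event $|Z-e(Z)|\ge c\tau$, whereas $\mathbb E|Z-e(Z)|^2=B(1-2d+m)\le2B$. So $\tau\le C$.

Let $J,J'$ be the Jacobians at $U+Z$ and $U+Z'$, and let $\mathbb E_t$ denote expectation at correlation $1-t$. Since $\psi'(1-t)=B^{-1}\mathbb E_t\operatorname{tr}JJ'$,
$$B\Lambda(q)=\mathbb E\operatorname{tr}(J-J^2)+\frac1{2q}\int_0^q\mathbb E_t\|J-J'\|_F^2\,dt.\tag{6.1}$$

For a curved norm and $\beta\le1/2$, the zero blocks make the first term at least $c$. So (5.2) bounds $Y$. When $\beta>1/2$, we have $Y\le2$. This proves (b).

For a polyhedral norm, $J$ is a projection, so the first term vanishes. Also, $J$ is locally constant off a fixed number of hyperplanes. Each of them separates $U+Z$ from $U+Z'$ with probability at most $C\sqrt t$. Hence $\Lambda(q)\le C\sqrt q$.

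For the lower bound, note that $J=0$ inside $\tau\mathcal K$, while $J$ is a nonzero projection outside. When $c\le\tau\le C$, crossings near the relative interior of one facet give $\mathbb P\{Z\in\tau\mathcal K,\ Z'\notin\tau\mathcal K\}\ge c\sqrt t$. This proves (5.3), and (a) follows as in Section 5.1. ∎

The group LASSO has its own recovery boundary inside the phase plane [10], and its worst-case MSE is unbounded beyond it. By part (b), that divergence is entirely bias.

## 7 Relations with Harmonic Analysis and Statistical Physics

### 7.1 Noise Sensitivity and Superconcentration

Benjamini, Kalai and Schramm [20] call a function noise sensitive when its spectrum escapes to high degrees. In that sense, the LASSO at the boundary is noise *stable*. Its spectrum concentrates at degree zero, and the normalized remainder converges to the probability law (3.3).

The number $M^*$ does measure an infinitesimal response. For $\lambda>0$ we have $\mathbb EL=\alpha/\beta$, and so
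$$\sum_kkW_k=\frac{\sigma^2d}{1-d/\delta}.$$
At the saddlepoint, this equals $M^*\sigma^2$ exactly. The Gaussian Poincaré inequality thus gives no bound on the variance better than $M^*\sigma^2$, although the true variance has order $(M^*)^{1/3}\sigma^2$. In Chatterjee's terminology [21], the LASSO becomes superconcentrated at its phase transition.

### 7.2 Marginal Stability and Branching Processes

Criticality of the error tree is the analogue of the de Almeida–Thouless condition for spin glasses. The use of a scalar correlation recursion to prove convergence up to that condition goes back to Bolthausen [22]. Liang and Tran-Bach [23] read squared Hermite coefficients as an offspring law in their study of neural-network kernels.

Here, $\ell_1$ minimization ($\lambda=0$) is critical at every noise level, because its Jacobian is a projection. The first term of (6.1) measures how far curvature moves a penalty away from criticality.

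## Appendix A. Explicit Formulae at the Saddlepoint

At the saddlepoint, $\alpha=\beta=\gamma$ and $\tau=\tau^\pm$. By (5.1), the variance is $\delta\sigma^2(q/\gamma-1)$, where $q\in(0,1)$ solves
$$\delta\gamma(1-q)=\frac{1-\varepsilon}\pi\int_0^q(q-t)\,\frac{e^{-\tau^2/(2-t)}-e^{-\tau^2/t}}{\sqrt{t(2-t)}}\,dt.$$
The right side is $q\Lambda(q)$. It is obtained by differentiating $\mathbb P\{|Z|>\tau,\ |Z'|>\tau\}$ in the correlation and integrating twice.

For example, [1] tabulates $M^*=15.75$ and $\tau^\pm=0.90$ at $\delta=0.5$, $\rho=0.95\,\rho_{\rm MSE}(\delta)$. These values give $q\approx0.18$ and a variance of about $2.4\,\sigma^2$. Roughly 85% of the error at that point is bias.
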